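# Belief Affirming and the Speed of Learning with Stationary Memory

Claude

*Autonomous unpublished manuscript*

Two players repeat a finite zero-sum game. After an arbitrary finite initial history, each chooses a pure best reply to a weighted average of her rival's past actions. Her weights depend only on the age of an observation and have bounded variation. We characterize the pairs of weight sequences for which every such process with rare near-ties is belief affirming. For every other pair, including any pair with a recency bias, there is a game in which one player is held below her value forever. The affirming pairs are slow: in matching pennies they admit a process with total regret of order at least $\sqrt T$. Hence no pair guarantees both players regret $o(\sqrt T)$ in all zero-sum games. *Journal of Economic Literature* Classification Numbers: C72, C73, D83.

## 1. INTRODUCTION

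Consider two players who repeat a zero-sum game, each replying myopically to an average of her rival's past actions. In Brown's fictitious play [3] the average is uniform, and Robinson [12] proved that beliefs approach equilibrium. Monderer, Samet, and Sela [10] added that this process is *belief affirming*: the difference between the payoff a player expects and her average past payoff vanishes. Thus the players also earn the value. The same authors asked which other ways of averaging history are belief affirming, and gave sufficient conditions in continuous time.

There is a good reason to look beyond uniform averaging, for it is slow. Karlin [6] conjectured that its error after $T$ periods is $O(T^{-1/2})$. Daskalakis and Pan [4], Wang [14], and Abernethy, Lazarsfeld, and Wibisono [2] showed that it can be much larger. A small change in the weights can help. In *optimistic fictitious play* the last observation is counted twice. Lazarsfeld, Piliouras, Sim, and Skoulakis [8] proved that the error is then $O(1/T)$ in $2\times2$ games with a unique interior equilibrium. That result bounds the sum of the two regrets. It does not say what either player earns.

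In this paper we show that such speed is always bought at the expense of belief affirming. We consider all *memories*, that is, nonnegative weights of bounded variation that depend only on the age of an observation. These include bounded recall, exponential and power-law forgetting, delay, and optimistic fictitious play. The players may have different memories, and play may start from any finite history.

In Section 2 we introduce a linear condition on a pair of memories, called *balance*. In Section 3 we prove that with balanced memories every process in which near-ties are rare is belief affirming, and its average payoff converges to the value. The tool is an inequality that extends the reasoning of the Rosy Theorem of [10].

In Section 4 we prove the converse. *For every unbalanced pair there is a zero-sum game in which the players cycle through strict best replies, and one of them receives less than her value in every period.* A pair is unbalanced whenever either player weighs some age more than the remote past. In particular, Brown's memory is the only nonincreasing one that is belief affirming in all zero-sum games. Known failures of bounded recall, such as those of Schneider and Vodrahalli [13], use an adversarial rival. Here both players learn.

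In Section 5 we show that balanced memories cannot beat Karlin's rate, even in matching pennies. It follows that *no pair of memories guarantees both players regret $o(\sqrt T)$ in all zero-sum games*. Section 6 answers a question of [10] about smooth processes that approach equilibrium without converging.

Several ideas come from elsewhere. Treating the maximal cumulative payoff as an energy follows [1, 8]. The auxiliary weights in the definition of balance are analogues of the multipliers of Zames and Falb [15]. Their duality with periodic signals is known in control theory; see Kharitenko and Scherer [7]. An action played only once, to set the initial scores, is used in [2, 14].

Our results do not cover mixed actions, or weights that depend on calendar time. We do not claim that the games of Section 4 form an open set.

## 2. FICTITIOUS PLAY WITH MEMORY

Player $i\in\{1,2\}$ has a finite set $S^i$ of at least two actions and a payoff function $u^i$. Except in Section 6, $u^1=-u^2$. We identify actions with unit vectors and use the maximum norm.

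A *memory* is a nonzero function $\kappa:\mathbb Z\to\mathbb R_+$ that vanishes for $r\le0$ and whose increments $\Delta(r)=\kappa(r)-\kappa(r-1)$ are absolutely summable. The number $\kappa(r)$ is the weight of an observation that is $r$ periods old. The limit $\kappa(\infty)=\sum_r\Delta(r)$ exists. We write $K(t)=\sum_{r\le t}\kappa(r)$.

Fix memories $\kappa^1,\kappa^2$ and a path $\sigma(0),\sigma(1),\dots$ of action profiles. Let $g^i(\tau)=(u^i(s,\sigma^{-i}(\tau)))_{s\in S^i}$, with $g^i(\tau)=0$ for $\tau<0$. Define

$$P^i(t)=\sum_{\tau<t}g^i(\tau),\qquad p^i(t)=\sum_\tau\kappa^i(t-\tau)g^i(\tau),\qquad \varphi^i(t)=\max_s p^i_s(t).$$

We call $p^i_s(t)$ the *score* of $s$. It is $K^i(t)$ times the expected payoff of $s$ against $i$'s weighted average of the past. Summation by parts gives

$$p^i(t)=\sum_r\Delta^i(r)P^i(t+1-r),\qquad p^i(t)-p^i(t-1)=\sum_r\Delta^i(r)g^i(t-r).\tag{1}$$

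The path is a *fictitious play* if there is $t_0$, with $K^i(t_0)>0$ for both players, such that $\sigma^i(t)$ has maximal score for both players and all $t\ge t_0$. The periods before $t_0$ form the *initial history*.

Player $i$'s expected payoff is $E^i(t)=\varphi^i(t)/K^i(t)$. Being the payoff of a best reply, it is never below her value. Her average payoff is $A^i(t)=\frac1t\sum_{\tau<t}u^i(\sigma(\tau))$, and her *regret* is $\max_sP^i_s(t)-tA^i(t)$. The sum of the two regrets is $t$ times the duality gap of the empirical distributions.

As in [10], the play is *belief affirming* if $E^i(t)-A^i(t)\to0$ for both players. It is *smooth* if the periods in which some player changes her action have density zero.

A player's *margin* is the difference between her two highest scores. The play is *decisive* if the upper density of the periods in which some margin is less than $\delta$ tends to zero with $\delta$. This is our meaning of rare near-ties.

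Given summable functions $\nu^1,\nu^2:\mathbb Z\setminus\{0\}\to\mathbb R_+$, put

$$e^i(r)=\sum_j\nu^i(j)\,[\kappa^i(r+j)-\kappa^i(r)].$$

The pair of memories is *balanced* if there are such $\nu^1,\nu^2$, not both zero, that satisfy the following conditions.

**(B1)** $e^1(r)=e^2(-r)$ for every integer $r$.

**(B2)** If $\zeta\ne1$ is a complex number with $\zeta^j=1$ whenever $\nu^1(j)+\nu^2(j)>0$, then $\sum_r\Delta^i(r)\zeta^r=0$ for $i=1,2$.

Condition (B2) is vacuous unless the points of the two supports have a common divisor greater than 1. Uniform memories are balanced: take $\nu^1=\nu^2$ to be the unit mass at 1.

We need the consequences of (B1) under a slightly weaker hypothesis.

**LEMMA 1.** *Let $c^1,c^2\ge0$, and suppose that $\nu^1,\nu^2,c^1,c^2$ are not all zero. Put $f^i=e^i-c^i\kappa^i$. If $f^1(r)-f^2(-r)$ does not depend on $r$, then $c^1=c^2=0$ and (B1) holds. Moreover, for $i=1,2$:*

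*(a) $\kappa^i(r)\le\kappa^i(\infty)$ for every $r$, and hence $\kappa^i(\infty)>0$;*

*(b) $\sum_j|j|\nu^i(j)<\infty$, and $m=\kappa^i(\infty)\sum_jj\nu^i(j)$ is positive and the same for both players.*

*Proof.* By dominated convergence, $e^i(r)\to0$ as $|r|\to\infty$. The constant $f^1(r)-f^2(-r)$ therefore equals both $-c^1\kappa^1(\infty)$ and $c^2\kappa^2(\infty)$, so these numbers are zero. Since $f^i(r)\ge0$ for $r\le0$, it follows that $f^i\ge0$ everywhere.

Take a player with $(\nu^i,c^i)\ne0$. If (a) fails, then $\kappa^i$ attains a positive maximum on a finite set. At a point $r$ of this set, $f^i(r)\ge0$ forces $c^i=0$, and forces $r+j$ to be in the set whenever $\nu^i(j)>0$. No nonempty finite set is invariant under a nonzero shift. Hence (a) holds, and $c^i=0$.

Let $r_0$ be the least point with $\kappa^i(r_0)>0$. As $e^i(r_0)\ge0$, some $j>0$ has $\nu^i(j)>0$, and then $e^i(r_0-j)>0$. So neither $f^1$ nor $f^2$ vanishes identically, and the argument applies to both players.

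For (b), rescale $\kappa^i$ and, inversely, $\nu^i$ so that $\kappa^i(\infty)=1$. Define

$$\psi^i_n(j)=\sum_{r=1}^n[\kappa^i(r)+\kappa^i(j-r)-\kappa^i(j+r)].$$

Summing $e^i(-r)-e^i(r)$ over $i$ and $1\le r\le n$, we obtain from (B1)

$$\sum_{i,j}\nu^i(j)\psi^i_n(j)=0.$$

Write $\kappa^i$ as the indicator of $\{r\ge1\}$ plus a remainder that tends to zero, and let $l=\min(|j|,n)$. The indicator contributes at least $l-1$ to $\psi^i_n(j)$. After cancellation, the remainder contributes three sums of at most $l$ consecutive terms, which are $o(l)$ uniformly. Hence $\psi^i_n(j)\ge l/2-C$ for a constant $C$. Letting $n\to\infty$ shows that $\sum_j|j|\nu^i(j)<\infty$.

Consequently $e^i$ is summable and $\sum_re^i(r)=\sum_jj\nu^i(j)$. This sum is positive, and by (B1) it is the same for both players. ∎

Rescaling a memory does not change best replies. Whenever (B1) holds we therefore assume that $\kappa^1(\infty)=\kappa^2(\infty)=1$.

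## 3. BELIEF AFFIRMING IN BALANCED PROCESSES

Assume (B1) throughout this section. Put $\varphi=\varphi^1+\varphi^2$ and

$$B(T)=\max_{t\le T}\big(\|P^1(t)\|+\|P^2(t)\|\big).$$

Constants $C$ depend only on the game, the memories, and the $\nu^i$. By $o(B)$ we mean a quantity bounded in absolute value by $\rho(B)$, where $\rho$ is nondecreasing, depends only on the same data, and satisfies $\rho(B)/B\to0$ as $B\to\infty$. For example, by (1),

$$\|p^i(t)-P^i(t)\|\le C\sum_r|\Delta^i(r)|\min(r,B(t))=o(B(t)).\tag{2}$$

Let

$$D^i(t,t')=\varphi^i(t')-\langle\sigma^i(t),p^i(t')\rangle\ge0.$$

This measures how far the action chosen at $t$ is from being a best reply at $t'$. The next theorem says that such discrepancies accumulate in $\varphi$.

**THEOREM A (The Switching Theorem).** *Assume (B1). For every fictitious play in a zero-sum game and all $t_0\le T_1\le T$,*

$$\sum_{i,j}\nu^i(j)\sum_{\substack{T_1\le t<T\\ t+j\le T}}D^i(t,t+j)\ \le\ m\,[\varphi(T)-\varphi(T_1)]+o(B(T)).\tag{3}$$

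*Proof.* Let $\bar p^i,\bar\varphi^i,\bar D^i$ be defined as before, but with $g^i(\tau)$ replaced by zero for $\tau\ge T$. They agree with the original quantities up to time $T$. By (1), for all integers $t,t'$,

$$\|\bar p^i(t)-\bar p^i(t')\|\le C\min(|t-t'|,B(T)).\tag{4}$$

Write $w(t,\tau)=u^1(\sigma^1(t),\sigma^2(\tau))$, and let $t$ and $\tau$ range over $\{0,\dots,T-1\}$. The sum

$$\sum_j\nu^i(j)\sum_t\langle\sigma^i(t),\bar p^i(t+j)-\bar p^i(t)\rangle$$

equals $\sum_{t,\tau}e^1(t-\tau)w(t,\tau)$ for $i=1$. For $i=2$ it equals $-\sum_{t,\tau}e^2(\tau-t)w(t,\tau)$. By (B1) these cancel. That is,

$$\sum_{i,j}\nu^i(j)\sum_t[\bar D^i(t,t+j)-\bar D^i(t,t)]=\sum_{i,j}\nu^i(j)\sum_t[\bar\varphi^i(t+j)-\bar\varphi^i(t)].\tag{5}$$

The inner sum on the right telescopes. By (4) and $\varphi^i(0)=0$, it differs from $j\varphi^i(T)$ by at most $C|j|\min(|j|,B(T))$. By Lemma 1(b) and dominated convergence,

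$$\sum_{i,j}\nu^i(j)\,|j|\min(|j|,B)=o(B).\tag{6}$$

So the right side of (5) is $m\varphi(T)+o(B(T))$.

On the left side, for each $j$ at most $|j|$ terms have $t+j>T$, and each is bounded by $C\min(|j|,B(T))$. Let $Z(T)$ be the left side with these terms deleted. It involves only the original quantities $D^i$, and by (6),

$$Z(T)=m\varphi(T)+o(B(T)).$$

Finally, $Z(T)-Z(T_1)$ consists of two kinds of terms. Those with $t\ge T_1$ form the left side of (3), because $D^i(t,t)=0$ for $t\ge t_0$. Those with $t<T_1<t+j\le T$ contribute $o(B(T))$, again by (6). ∎

We also use the following form of Robinson's theorem (Leslie and Collins [9]). In a finite two-person zero-sum game, suppose that each player at time $t$ chooses an $\varepsilon_t$-best reply to the empirical distribution of her rival's past actions, where $\varepsilon_t\to0$. Then the empirical distributions approach the set of equilibria.

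Since $B(t)\le Ct$, inequality (2) shows that this theorem applies here. Hence $\varphi(T)=o(T)$, and (3) gives

$$\frac1T\sum_{t<T}D^i(t,t+j)\to0\qquad\text{whenever }\nu^i(j)>0.\tag{7}$$

**THEOREM B.** *If the memories are balanced, then every decisive fictitious play in a zero-sum game is smooth and belief affirming, and each player's average payoff converges to her value.*

*Proof.* If $\sigma^i(t)\ne\sigma^i(t+j)$ and $t+j\ge t_0$, then $D^i(t,t+j)$ is at least $i$'s margin at $t+j$. By (7) and decisiveness, whenever $\nu^i(j)>0$ we have $\sigma^i(t+j)=\sigma^i(t)$ outside a set of density zero. The integers $j$ with this property form a group. So it holds for $d_i$, the greatest common divisor of the support of $\nu^i$. Put $n=d_1d_2$ and $d=\gcd(d_1,d_2)$.

Suppose that the play is not smooth. Then there are $\delta>0$ and switching times $t_k\to\infty$ with two properties. All margins are at least $\delta$ on $[t_k,t_k+n)$, and each $\sigma^i$ is $d_i$-periodic on $[t_k-k,t_k+k]$. Along a subsequence, the paths shifted by $t_k$ converge to a nonconstant path $\hat\sigma$ on $\mathbb Z$ in which $\hat\sigma^i$ is $d_i$-periodic.

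Let $s\ne s'$ be actions that occur in $\hat\sigma^1$. The difference $p^1_s-p^1_{s'}$ has bounded increments. Near $t_k$ it is both nonnegative and nonpositive somewhere in every $n$ consecutive periods. Along a further subsequence its shifts therefore converge to a bounded sequence $q$. By (1),

$$q(t)-q(t-1)=\sum_r\Delta^1(r)\big[u^1(s,\hat\sigma^2(t-r))-u^1(s',\hat\sigma^2(t-r))\big].\tag{8}$$

These increments are $d_2$-periodic, so the bounded sequence $q$ is $d_2$-periodic. Moreover, $q(t)\ge\delta$ whenever $\hat\sigma^1(t)=s$. This holds for $0\le t<n$ by the choice of $t_k$, and then for all $t$ by periodicity. Thus these sequences $q$ determine $\hat\sigma^1$, which must be $d_2$-periodic. Likewise $\hat\sigma^2$ is $d_1$-periodic, so $\hat\sigma$ is $d$-periodic.

Expand the bracket in (8) in $d$-th roots of unity. By (B2) the increments of $q$ are constant, and hence $q$ is constant. Therefore $\hat\sigma^1$ is constant, and likewise $\hat\sigma^2$. This contradiction proves smoothness.

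Now, for $t\ge t_0$,

$$\varphi^i(t+1)-\varphi^i(t)=\langle\sigma^i(t),p^i(t+1)-p^i(t)\rangle+D^i(t,t+1).\tag{9}$$

The last term is bounded, and it vanishes unless $i$ switches at $t+1$. By (1) and smoothness, the time average of $\|p^i(t+1)-p^i(t)-g^i(t)\|$ tends to zero. Summing (9) yields $\varphi^i(T)=TA^i(T)+o(T)$. As $K^i(T)/T\to1$, the play is belief affirming.

Each $E^i$ is at least $i$'s value and $A^1+A^2=0$. Hence the average payoffs converge to the values. ∎

## 4. UNBALANCED PROCESSES

Let the memories now be arbitrary. For a bounded sequence $b:\mathbb Z\to\mathbb R$ define

$$H^1_b(j)=\sum_r\Delta^1(r)\,b(j+r),\qquad H^2_b(j)=\sum_r\Delta^2(r)\,b(1-j-r).$$

We call $b$ a *cycle* if it has a period $N\ge2$ such that $H^i_b(0)>H^i_b(j)$ for both players and all $j\not\equiv0\pmod N$.

**LEMMA 2.** *Every unbalanced pair of memories has a cycle.*

*Proof.* For finitely supported $b$, the sequences $H^i_b$ are summable. Let $\Omega$ consist of two copies of the one-point compactification of $\mathbb Z\setminus\{0\}$. Define a continuous function on $\Omega$ by

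$$F_b(i,j)=H^i_b(0)-H^i_b(j),\qquad F_b(i,\infty)=H^i_b(0).$$

Suppose first that some $F_b$ is strictly positive, and hence bounded away from zero. The periodic sequence $b_N(n)=\sum_kb(n+kN)$ satisfies $H^i_{b_N}(j)=\sum_kH^i_b(j+kN)$. As $N\to\infty$, the difference between this and $H^i_b(j)$ tends to zero uniformly on $|j|\le N/2$. So $b_N$ is a cycle for large $N$.

Otherwise the linear space of the functions $F_b$ misses the open cone of strictly positive functions. By the Hahn–Banach and Riesz theorems, a probability measure on $\Omega$ annihilates every $F_b$. Denote its mass at $(i,-j)$ by $\nu^i(j)$ and its mass at $(i,\infty)$ by $c^i$. Taking $b$ to be the indicator of $\{n\}$ gives, in the notation of Lemma 1,

$$f^1(n)-f^1(n-1)+f^2(1-n)-f^2(-n)=0.\tag{10}$$

Thus $f^1(n)-f^2(-n)$ is constant. By Lemma 1, $f^i=e^i$ and (B1) holds. As the pair is unbalanced, (B2) fails at some root of unity $\zeta\ne1$. Normalize the memories as before.

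For $|z|=1$ put

$$\hat\Delta^i(z)=\sum_r\Delta^i(r)z^r,\qquad \mu^i(z)=\sum_j\nu^i(j)(z^{-j}-1).$$

Multiplying (10) by $z^n$ and summing, we obtain

$$\mu^1(z)\hat\Delta^1(z)=-z\,\mu^2(1/z)\,\hat\Delta^2(1/z).$$

Substitute $z=\zeta w$, divide by $w-1$, and let $w\to1$ along the circle. By Lemma 1(b), $\mu^1(z)/(w-1)\to-m$ and $\mu^2(1/z)/(w-1)\to m$. Hence

$$\hat\Delta^1(\zeta)=\zeta\,\hat\Delta^2(1/\zeta).$$

Since $\hat\Delta^2(1/\zeta)$ is the conjugate of $\hat\Delta^2(\zeta)$, the failure of (B2) means that both sides are nonzero. For $b(n)=\operatorname{Re}\big(\zeta^n/\hat\Delta^1(\zeta)\big)$ we then have $H^1_b(j)=H^2_b(j)=\operatorname{Re}\zeta^j$. This is a cycle whose period is the order of $\zeta$. ∎

**THEOREM C.** *If the memories have a cycle, and in particular if they are unbalanced, then there are a zero-sum game, a fictitious play in it, and $\eta>0$ with the following properties. All margins are at least $\eta$ from $t_0$ on. Both players switch in every period. One player receives her value minus at least $\eta$ in every period after the first.*

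*Proof.* Let $b$ be a cycle of period $N$. Give both players the actions $\mathbb Z_N\cup\{*\}$. For $s,s'\in\mathbb Z_N$ define

$$u^1(s,s')=b(s-s')-b(s-s'+1)+\varepsilon\,\mathbf 1_{s=s'},$$

$$u^1(s,*)=\Lambda+b(s),\qquad u^1(*,s')=-\Lambda-b(1-s'),\qquad u^1(*,*)=0.$$

Consider the path with $\sigma(0)=(*,*)$ and $\sigma(t)=(t,t)$ modulo $N$ for $t\ge1$. By summation by parts, player 1's score at time $t$ for the action $s=t+j$ is

$$\sum_{r=1}^t\Delta^1(r)\,b(j+r)+\Lambda\kappa^1(t)+\varepsilon\sum_{\substack{1\le\tau<t\\ \tau\equiv s}}\kappa^1(t-\tau).\tag{11}$$

Player 2's score has the same form, with her own memory, with $b(1-n)$ in place of $b(n)$, and with $-\varepsilon$ in place of $\varepsilon$.

The first term of (11) converges to $H^1_b(j)$. The second is common to all $s\in\mathbb Z_N$. The last sum varies with $s$ by at most $2\sum_r|\Delta^1(r)|$, again by summation by parts. So for small $|\varepsilon|$ and large $t$, the action $t$ beats every other action in $\mathbb Z_N$ by a fixed margin, for both players. Choose such an $\varepsilon$ with

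$$b(0)-b(1)+\varepsilon\ne\varepsilon/N.$$

Player $i$'s score for $*$ is at most $-(\Lambda-\max|b|)K^i(t-1)$. Her other scores are at least $-C-|\varepsilon|K^i(t-1)$, where $C$ does not depend on $\Lambda\ge0$. For large $\Lambda$ and $t$, the action $*$ is therefore inferior by a fixed margin too. Hence the path is a fictitious play for a suitable $t_0$.

For large $\Lambda$, the uniform distribution on $\mathbb Z_N$ is optimal for both players, and the value is $\varepsilon/N$. But player 1 receives $b(0)-b(1)+\varepsilon$ in every period $t\ge1$. ∎

The losing player always expects at least her value. So this play is not belief affirming, and her regret grows linearly. Theorems B and C give the characterization.

**THEOREM D.** *For a pair of memories the following are equivalent.*

*(i) The pair is balanced.*

*(ii) Every decisive fictitious play in a zero-sum game is smooth.*

*(iii) Every decisive fictitious play in a zero-sum game is belief affirming.*

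*(iv) In every decisive fictitious play in a zero-sum game, average payoffs converge to the values.*

For general averaging processes, [10] compares $E^i$ with the average of past payoffs under the player's own weights. Theorem D also holds with that definition. For balanced memories the two averages differ by $o(1)$, and in Theorem C the payoffs are constant after the first period.

**COROLLARY 1.** *If $\kappa^i(r)>\kappa^i(\infty)$ for some player $i$ and some $r$, then the conclusion of Theorem C holds, whatever the other player's memory. If both memories are nonincreasing on $r\ge1$, then all fictitious plays in all zero-sum games are belief affirming if and only if both memories are uniform.*

*Proof.* The first statement, and necessity in the second, follow from Lemma 1(a). For uniform memories, sufficiency is Theorem B of [10] when $t_0=1$. For general $t_0$ it follows by summing (9) and using (7) with $j=1$. ∎

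**EXAMPLE 1.** Let both players have $\kappa(1)=\theta\ge0$ and $\kappa(r)=1$ for $r\ge2$. Thus $\theta=0$ is a one-period delay, $\theta=1$ is Brown's process, and $\theta=2$ is optimistic fictitious play. *The pair is balanced exactly when $\frac12\le\theta\le1$.*

In this range take $\nu^i(1)=2\theta-1$ and $\nu^i(2)=1-\theta$. Then $e^i(1)=e^i(-1)=\theta(1-\theta)$, and $e^i$ vanishes for $|r|\ge2$. Condition (B2) matters only at $\theta=\frac12$, where $\hat\Delta(-1)=0$.

Outside this range, let $b$ have period 3 and values $(b(0),b(1),b(2))=(1,1,0)$. Then $H^i_b$ has values $(\theta,1-\theta,1)$. So $b$ is a cycle for $\theta>1$, and $-b$ is a cycle for $\theta<\frac12$. By Theorems B and C the pair is unbalanced.

For $\theta=2$ we may take $\varepsilon=\frac13$. The game is rock–paper–scissors with a draw worth $\frac13$ to player 1, plus an opening action. Its value is $\frac19$, yet the optimistic players draw forever.

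**EXAMPLE 2.** Decisiveness cannot be dropped from Theorem B. For the balanced memory $\theta=\frac12$, use the game of Theorem C with $N=2$, $b(n)=(-1)^n$, and $\varepsilon=0$. The two actions in $\mathbb Z_2$ are tied for all $t\ge2$, so the path is a fictitious play. Player 1 receives 2 in every period after the first, while the value is 0.

## 5. BELIEF AFFIRMING AND THE SPEED OF LEARNING

Theorem A charges the players for switching. In matching pennies they must switch often if their regrets are to remain small. These two facts limit the speed of every balanced process.

**THEOREM E.** *If the memories are balanced, then there are a fictitious play in matching pennies and $c>0$ such that the sum of the two regrets is at least $c\sqrt T$ for all large $T$.*

*Proof.* Let the actions be $\pm1$ and $u^1(s,s')=ss'$. The sum of the regrets is

$$R(t)=\Big|\sum_{\tau<t}\sigma^1(\tau)\Big|+\Big|\sum_{\tau<t}\sigma^2(\tau)\Big|,$$

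and $B(T)=\max_{t\le T}R(t)$. Let the initial history consist of $t_0$ plays of $(1,1)$, where $t_0$ is large. Afterwards each player keeps her action whenever it is a best reply.

For $T\ge t_0$, choose $T_1\in[t_0,T]$ with $R(T_1)=B(T)\ge2t_0$. The left side of (3) is nonnegative. By (2) and (3), both $\varphi(T)$ and $R(T)$ are therefore at least $B(T)-o(B(T))$. If $t_0$ is large enough, then

$$\varphi(T)\ge B(T)/2\ge t_0,\qquad R(T)\ge B(T)/2\qquad\text{for all }T\ge t_0.\tag{12}$$

We claim that for one of the players, each switch at a time $t\ge2t_0$ contributes a fixed positive amount to the left side of (3).

Player 1's score for $s$ has the form $s\,q(t)$. Suppose that she switches to $s$ at time $t\ge2t_0$. Then

$$sq(t-1)\le0\le sq(t),$$

so $\varphi^1(t)\le C$. By (12), $\varphi^2(t)\ge t_0-C$. Scores have bounded increments, so player 2's action is constant within distance $t_0/C'$ of $t$, for a constant $C'$.

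Fix any $J$. By (1), if $t_0$ is large, all increments of $q$ within distance $J$ of $t$ differ from player 2's action by at most $\frac12$. As $sq$ does not decrease at $t$, it increases by at least $\frac12$ in each of these periods. Consequently

$$D^1(t-1,t-1+j)\ge1\quad(2\le j\le J),\qquad D^1(t-1,t)+D^1(t,t+j)\ge1\quad(-J\le j\le-1).$$

Since $m>0$, the support of $\nu^1$ contains a positive integer. With a suitable $J$, these inequalities prove the claim unless that support is $\{1\}$. The same argument applies to player 2.

If both supports are $\{1\}$, then both $e^i$ vanish for $r<0$, and by (B1) also for $r>0$. So both memories are uniform. Then $q$ is integer valued, and at a switch $q(t)\ne0$ by the tie-breaking rule. Thus $D^1(t-1,t)\ge2$, and the claim holds in this case too.

No player can repeat an action more than $2B(T)$ times in a row before time $T$. Hence each switches at least $T/(2B(T)+1)-O(1)$ times in $[2t_0,T-J]$. Apply (3) with $T_1=t_0$, and note that $\varphi(T)\le CB(T)$. We obtain $T/B(T)=O(B(T))$, and the theorem follows from (12). ∎

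**COROLLARY 2.** *For every pair of memories there are a finite zero-sum game, a fictitious play in it, and $c>0$ such that the larger of the two regrets is at least $c\sqrt T$ for all large $T$. If every fictitious play in matching pennies has duality gap $o(T^{-1/2})$, then $c\sqrt T$ can be replaced by $cT$.*

*Proof.* Apply Theorem E if the pair is balanced and Theorem C if it is not. Under the last hypothesis, Theorem E rules out balance. ∎

## 6. CONVERGENCE OF BELIEFS AND CONVERGENCE OF PAYOFFS

We finally return to uniform memory, and drop the zero-sum assumption. Smooth fictitious play is then belief affirming [5, 10]. So if its beliefs converge, its average payoffs converge to equilibrium payoffs. Monderer, Samet, and Sela [10, Section 4] asked whether this remains true when the beliefs only approach the set of equilibria. The average payoffs need not converge. The example below uses the fact that beliefs can wander within the equilibrium set of a zero-sum game, which was studied by Moon [11].

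**EXAMPLE 3.** Player 1 chooses up or down, and player 2 chooses left, middle, or right. Player 1's payoffs are

$$\begin{pmatrix}-1&0&2\\2&0&-1\end{pmatrix}.$$

Player 2 receives the negative of this, plus 1 whenever player 1 chooses up. Play starts with (up, middle), and a player keeps her action whenever it is a best reply.

Write $\#$ for the number of past uses of an action, and put

$$x=\#\text{up}-2\,\#\text{down},\qquad y=\#\text{down}-2\,\#\text{up},\qquad n=\#\text{right}-\#\text{left}.$$

The score advantages of left and right over middle are $x$ and $y$, and $x+y=-t$. The advantage of up over down is $3n$.

Suppose that $x=1$, that $n=n_0\in[0,6]$, and that player 1 has just played up. This holds at $t=1$. Then (up, left) is played $n_0+1$ times, and (down, left) is played $\lfloor n_0/2\rfloor+2$ times. At the end of this episode $x\in\{-1,-2\}$, $y<0$, and $n=-\lfloor n_0/2\rfloor-3\ge-6$. Next (down, middle) is played for $t+O(1)$ periods, until $y=1$. This is the mirror image of the initial situation.

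The episodes have bounded length, and time roughly doubles between them. So there are $O(\log t)$ switches up to time $t$, and the play is smooth. The frequency of middle tends to 1, and the limit points of the frequency of up fill $[\frac13,\frac23]$. Every limit point of the beliefs is therefore an equilibrium. But player 2's average payoff equals the frequency of up plus $o(1)$, and it does not converge.

## REFERENCES

1. J. Abernethy, K. A. Lai, and A. Wibisono, Fast convergence of fictitious play for diagonal payoff matrices, *in* "Proc. ACM-SIAM Symposium on Discrete Algorithms," pp. 1387–1404, 2021.
2. J. Abernethy, J. Lazarsfeld, and A. Wibisono, Arbitrarily slow polynomial convergence of fictitious play, arXiv:2610.08768, 2026.
3. G. W. Brown, Iterative solution of games by fictitious play, *in* "Activity Analysis of Production and Allocation," pp. 374–376, Wiley, New York, 1951.
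4. C. Daskalakis and Q. Pan, A counter-example to Karlin's strong conjecture for fictitious play, *in* "Proc. IEEE Symposium on Foundations of Computer Science," pp. 11–20, 2014.
5. D. Fudenberg and D. Levine, Consistency and cautious fictitious play, *J. Econ. Dynam. Control* **19** (1995), 1065–1089.
6. S. Karlin, "Mathematical Methods and Theory in Games, Programming, and Economics," Addison-Wesley, Reading, MA, 1959.
7. A. Kharitenko and C. W. Scherer, On the exactness of a stability test for Lur'e systems with slope-restricted nonlinearities, preprint, 2022.
8. J. Lazarsfeld, G. Piliouras, R. Sim, and S. Skoulakis, Optimism without regularization: Constant regret in zero-sum games, arXiv:2506.16736, 2025.
9. D. S. Leslie and E. J. Collins, Generalised weakened fictitious play, *Games Econ. Behav.* **56** (2006), 285–298.
10. D. Monderer, D. Samet, and A. Sela, Belief affirming in learning processes, *J. Econ. Theory* **73** (1997), 438–452.
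11. J. Moon, Zero-sum fictitious play cannot converge to a point, arXiv:2604.07544, 2026.
12. J. Robinson, An iterative method of solving a game, *Ann. Math.* **54** (1951), 296–301.
13. J. Schneider and K. Vodrahalli, Online learning with bounded recall, *in* "Proc. International Conference on Machine Learning," 2024.
14. Y. Wang, Tie-breaking agnostic lower bound for fictitious play, arXiv:2507.09902, 2025.
15. G. Zames and P. L. Falb, Stability conditions for systems with monotone and slope-restricted nonlinearities, *SIAM J. Control* **6** (1968), 89–108.
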